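# Control of SIR Epidemics with Few or No Measurements: The Price of Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of keeping a deterministic SIR epidemic below an infection threshold $\bar I$ by isolation, when the constant transmission and removal rates are only known to lie in a box. The threshold is small, the initial infection level is comparable to it, and the maximal isolation rate is sufficiently large. With known supercritical rates, the optimal cumulative isolation rate is of order $1/\bar I$. We prove that with no measurements the least cost is finite and equals $\exp(\Lambda/\sqrt{2\bar I})$, for an explicit $\Lambda$, up to a factor polynomial in $1/\bar I$. It equals this value up to a constant factor if the box contains both subcritical and supercritical rates. A schedule that decreases on a logarithmic time scale attains these bounds. We then fix a nontrivial supercritical box, start at the threshold, and allow adaptively timed measurements of the infection level with error at most $\nu\bar I$, where $0<\nu<1/2$. Define $q$ by $q(1-q)^{(1-q)/q}=2\nu$. Then $(1+o(1))\ln(1/\bar I)/(2\ln(1/q))$ measurements are necessary for polynomial cost, and sufficient for a cost within a constant factor of the optimum.

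## 1 Introduction

When the model and the state are known, the cheapest way to respect an infection threshold is to wait until it is reached, hold the infection level there, and stop at herd immunity. Acemoglu et al. [1] proved this for isolation, and Miclo et al. [2] for contact reduction. Such strategies are fragile: Morris et al. [3] showed that small timing errors can produce large peaks. The usual remedy is feedback, as in predictive control [4], funnel control [5], and robust safety-critical control [6]. These designs rely on regular or continuous observation.

She, Xin, Sundaram and Paré [7], extending [8], estimate the two rates from a few samples and obtain a box that contains them. They then apply the optimal feedback law with the most pessimistic rates in the box, while continuing to measure the state. They prove feasibility and express the additional cost in terms of the switching times.

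Their two-stage design suggests a question: *once the box is known, is further measurement needed at all, and what is each measurement worth?* It is not obvious that a schedule fixed in advance can have finite cost. Strong isolation preserves the susceptible population, so lifting it later risks a full outbreak. Gradual relaxation has been explored by simulation [9], and [3] observes that interventions tuned to time are partly self-correcting. We know of no earlier result that determines the cost of the best schedule under parameter uncertainty, or the number of measurements needed to approach the optimal cost.

For a small threshold $\bar I$ and a comparable initial infection level (Assumption 1), our contributions are:

- We prove a speed limit for every schedule that is feasible on the whole box (Theorem 1), and construct a schedule that attains it (Theorem 2).
- We determine the least cost without measurements, including the constant in the exponent (Theorem 3).
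- For supercritical rates, we show that a parameter error of order $\sqrt{\bar I}$ costs only a constant factor, with no measurements (Corollary 1). The strategy of [7] can have infinite cost at an error of order $\bar I$, even with exact state measurements (Proposition 1).
- For a fixed supercritical box and control starting at the threshold, we determine to leading order how many noisy measurements of the infection level are needed (Theorem 4).

Several tools are classical. The delayed return of infection is the entry–exit phenomenon, studied for epidemic models in [10]. Theorem 1 ends with a sweeping argument of the kind used with the maximum principle. The monotone energy in Lemma 3 follows the idea of the Sonin–Pólya theorem [11, §7.31]. The interval refinement in Theorem 4 resembles the zooming used in quantized control [12].

Section 2 formulates the problems. Section 3 treats control without measurements, and Section 4 treats finitely many measurements. Section 5 gives a numerical example, and Section 6 concludes.

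### Notation

We write $z_+=\max\{z,0\}$ and $U(t)=\int_0^tu(s)\,ds$. The letter $C$ denotes positive constants that may change from line to line. They depend only on the constant $K$ of Assumption 1 and, in Section 4, on $\nu$.

## 2 Problem Formulation

### 2.1 Model and Uncertainty Set

As in [7], we consider

$$\dot S=-\beta SI,\qquad \dot I=(\beta S-\gamma-u)I,\qquad J(u)=\int_0^\infty u(t)\,dt, \tag{1}$$

where the isolation rate $u(t)\in[0,\bar u]$ is measurable. A control is *feasible* if $I(t)\le\bar I$ for all $t\ge0$.

The value $S(0)$ is known. Dividing $S$, $I$ and $\bar I$ by $S(0)$, and multiplying $\beta$ by it, leaves (1) unchanged. We therefore take $S(0)=1$. The initial growth rate without control is $r=\beta-\gamma$, and our small parameter is

$$\varepsilon=\sqrt{2\bar I}.$$

The rates lie in

$$\Theta=\{(\beta,\gamma)\in[\beta_-,\beta_+]\times[\gamma_-,\gamma_+]:\ r_-\le\beta-\gamma\le r_+\},$$

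where $\beta_--\gamma_+\le r_-\le r_+\le\beta_+-\gamma_-$. The extreme choices of $r_\pm$ give the full box. The other choices are needed in Section 4.

**Assumption 1.** For some $K\ge2$, we have $\beta_\pm,\gamma_\pm\in[1/K,K]$, $r_+\ge1/K$, $\bar u\ge r_++1/K$, and $\bar I/K\le I(0)\le\bar I$.

Throughout, Assumption 1 holds and $\varepsilon$ is smaller than a constant depending only on $K$ (and on $\nu$ in Section 4). In particular, $\Theta$ may vary with $\bar I$. Define

$$b(r)=\max\{\beta_-,\gamma_-+r\},\qquad r_0=\max\{r_-,0\},\qquad \Lambda=\int_{r_0}^{r_+}\frac{dr}{b(r)}. \tag{2}$$

For $r\in[r_-,r_+]$, the point $\theta_r=(b(r),b(r)-r)$ belongs to $\Theta$. It has the smallest transmission rate among the points with growth rate $r$. For a full box with $r_-\ge0$,

$$\Lambda=\ln\frac{\beta_+}{\beta_-}+\frac{\gamma_+-\gamma_-}{\beta_-}. \tag{3}$$

Integrating (1) gives

$$I(t)=I(0)e^{rt-U(t)-x(t)},\qquad x(t)=\beta\int_0^t(1-S)\,ds\ge0. \tag{4}$$

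If $I\le\bar I$ on $[0,t]$, then $1-S(s)\le\beta\bar Is$ there, so

$$x(t)\le K^2\varepsilon^2t^2/4. \tag{5}$$

### 2.2 Optimal Control with Known Rates

Let $r\ge1/K$ and $\rho_0=\gamma/\beta$. By [1, Theorem 1], the optimal control is zero until $I=\bar I$, equals $\beta S-\gamma$ until $S=\rho_0$, and is zero afterwards. The quantity $I+S-\rho_0-\rho_0\ln(S/\rho_0)$ has derivative $-uI$, so the optimal cost is

$$J^*=\frac{I(0)+1-\rho_0+\rho_0\ln\rho_0}{\bar I}-1\in[C^{-1}\varepsilon^{-2},\,C\varepsilon^{-2}]. \tag{6}$$

### 2.3 Problem Statement

A *schedule* is a control fixed at time zero. Let $J_0$ be the infimum of $J(u)$ over the schedules that are feasible for every point of $\Theta$.

**Problem 1 (Speed of Relaxation).** How quickly can such a schedule reduce the isolation rate?

**Problem 2 (Price of Feasibility).** How large is $J_0$, and how small must $\Theta$ be for $J_0$ to be comparable to $J^*$?

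**Problem 3 (Value of Measurements).** How many noisy measurements are needed for a cost comparable to $J^*$?

## 3 Control Without Measurements

The following heuristic explains the results but is not used in the proofs. Suppose that $u=\text{const}-c\ln t$. An epidemic with growth rate $r$ lies dormant until the running average of $u$ falls to $r$. By then $u\approx r-c$, so the infection returns with growth rate $c$. Depletion of susceptibles stops this wave at height about $c^2/(2\beta^2)$. Feasibility should therefore require $c\le\varepsilon b(r)$.

Accordingly, we define

$$\mu(t)=r_+\ \ (t\le1/\varepsilon),\qquad t\dot\mu=-\varepsilon b(\mu)\ \ (t>1/\varepsilon). \tag{7}$$

Thus $\int_{\mu(t)}^{r_+}dr/b(r)=\varepsilon\ln(\varepsilon t)$ for $t\ge1/\varepsilon$.

### 3.1 A Speed Limit

A schedule could use pulses or exploit the timing of earlier waves. The next theorem shows that no such device lets its running average fall below $\mu$ by more than $O(\varepsilon)$.

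**Theorem 1.** *There is a constant $C_1$ with the following property. Let $T\ge1/\varepsilon$ satisfy $\mu(T)-C_1\varepsilon\ge r_-$. If a schedule keeps $I\le\bar I$ on $[0,T]$ for every $\theta_r$ with $r\in[r_-,r_+]$, then*

$$U(T)/T\ge\mu(T)-C_1\varepsilon .$$

**Proof.** Suppose that the conclusion fails. Write $C_1=C_2+1+\ln K$, with $C_2$ to be chosen. The constants $C$ below do not depend on $C_2$. Put

$$a=\mu(T)-C_2\varepsilon,\qquad Z(t)=U(t)+\ln(\bar I/I(0)).$$

Then $a\ge r_-$ and $aT\ge Z(T)+1$.

For the epidemic $\theta_r$, let $y_r(t)=\int_0^t(\beta S-\gamma)\,ds$, so that $I=\bar Ie^{y_r-Z}$. The function $y_r$ is $C^2$ and satisfies

$$y_r(0)=0,\quad \dot y_r(0)=r,\quad 0\le-\ddot y_r=\beta^2SI\le\tfrac12\varepsilon^2b(r)^2e^{y_r-Z}. \tag{8}$$

By hypothesis, $y_r\le Z$ on $[0,T]$. We construct a barrier that crosses $Z$, and show that some $y_r$ must touch the barrier from below in a way that (8) forbids.

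*Step 1: the barrier.* Let $g=\varepsilon b(\mu)$, $\hat g=(1+\varepsilon)g$ and $\kappa=(1+\varepsilon)g^2/2$. Choose a smooth function $P$ with $0\le P\le1+\varepsilon$, $0\le P'\le2$, and $P(\xi)=e^\xi$ for $\xi\le\varepsilon/4$. For example, integrate $e^\xi$ times a cutoff that vanishes beyond $\varepsilon/2$. Let $Y$ minimize

$$\mathcal A[Y]=\int_0^T\Big(\tfrac12\dot Y^2-\kappa\,P(Y-Z)\Big)dt$$

over $H^1(0,T)$, subject to $Y(0)=0$ and $Y(T)=aT$. A minimizer exists by the direct method, since $P$ is bounded and continuous. It is $C^2$, and

$$0\le-\ddot Y=\kappa P'(Y-Z)\le C\varepsilon^2. \tag{9}$$

Put $Q(t)=Y(t)/t$ and $Q(0)=r_Y:=\dot Y(0)$. By concavity, $Q$ is nonincreasing. Let $v=Q-\dot Y=-t\dot Q\ge0$.

*Step 2: the barrier obeys the speed limit.* Replacing $Y$ on $[0,s]$ by its chord cannot decrease $\mathcal A$. Since $0\le\kappa P\le\hat g^2/2$, this gives

$$\int_0^sv^2\,dt=\int_0^s\dot Y^2\,dt-\frac{Y(s)^2}{s}\le\int_0^s\hat g^2\,dt.$$

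The equality is checked by differentiating in $s$. Hence $F(s)=\int_0^s(\hat g^2-v^2)\,dt$ satisfies $0\le F(s)\le C\varepsilon^2s$.

The function $h(s)=1/(2s\hat g(s))$ is decreasing, because $d\ln g/d\ln s\ge-\varepsilon$. The inequality $2v\hat g\le v^2+\hat g^2$ reads $v/s\le\hat g/s-F'h$. For $1/\varepsilon\le t\le T$, integration by parts yields

$$Q(t)-a=\int_t^T\frac vs\,ds\le\int_t^T\frac{\hat g}{s}\,ds+F(t)h(t)\le(1+\varepsilon)\big(\mu(t)-\mu(T)\big)+C\varepsilon.$$

Since $\mu(t)-\mu(T)\le2K$, we obtain

$$Q(t)\le\mu(t)-(C_2-C)\varepsilon\qquad(1/\varepsilon\le t\le T). \tag{10}$$

*Step 3: the barrier bends little before it crosses $Z$.* Let $\sigma\in(0,T)$ be the first time at which $Y-Z=\varepsilon/8$. On $[0,\sigma]$,

$$-\ddot Y=\kappa e^{Y-Z}=\kappa P''(Y-Z). \tag{11}$$

The second variation of $\mathcal A$ is nonnegative. Therefore $\int_0^\sigma(-\ddot Y)\chi^2\,dt\le\int_0^\sigma\dot\chi^2\,dt$ for every Lipschitz $\chi$ that vanishes at $0$ and $\sigma$.

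Let $\hat\sigma=\max\{\sigma,1/\varepsilon\}$. We claim that $\int_0^{\hat\sigma}(-\ddot Y)\,dt\le C\varepsilon$. If $\hat\sigma\le2/\varepsilon$, this follows from (9). Otherwise, take $\chi=1$ on $[1/\varepsilon,\sigma-1/\varepsilon]$ and linear on the two end intervals. The middle interval contributes at most $2\varepsilon$, and (9) bounds the contribution of the end intervals.

It follows that $r_Y\le\dot Y(\hat\sigma)+C\varepsilon\le Q(\hat\sigma)+C\varepsilon$. By (10), a large enough $C_2$ gives $r_Y\le\mu(\hat\sigma)=\mu(\sigma)$. In particular, $[a,r_Y]\subset[r_-,r_+]$. Since $b$ is nondecreasing and $\mu$ is nonincreasing, (8) implies

$$-\ddot y_r<\kappa e^{y_r-Z}\quad\text{on }[0,\sigma],\ \text{ for all }r\in[a,r_Y]. \tag{12}$$

*Step 4: sweeping.* For $r\in[a,r_Y]$, define

$$d(r)=\max_{0\le t\le\sigma}\big(y_r(t)/t-Q(t)\big),$$

where the value at $t=0$ is $r-r_Y$. This function is continuous. We have $d(a)\le0$, because $y_a(t)/t\le a\le Q(t)$. We have $d(r_Y)>0$, because $y_{r_Y}-Y$ vanishes to first order at $0$ and has positive second derivative there, by (11) and (12).

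Hence $d(r)=0$ for some $r<r_Y$. The maximum is not attained at $t=0$. It is not attained at $\sigma$ either, since $y_r(\sigma)\le Z(\sigma)<Y(\sigma)$. Thus $y_r-Y$ has an interior maximum equal to zero. At that point, (11) and (12) give $\ddot y_r-\ddot Y>0$, a contradiction. $\square$

### 3.2 The Tapering Strategy

We now construct a schedule that follows (7) closely. Let $M\ge1$ be the constant of Lemma 2 below, and put

$$\varepsilon'=\varepsilon\big(1-(KM+1)\varepsilon\big),\qquad t_0=\frac{4K(2+\ln K)}{\varepsilon},\qquad u_1=(r_--M\varepsilon)_+.$$

We take $\varepsilon$ small enough that $\varepsilon'\ge\varepsilon/2$.

**Definition 1 (Tapering Strategy).** The schedule $u$ is continuous and has four stages.

1. On $[0,t_0]$, $u=r_++\varepsilon$.
2. From $t_0$, $t\dot u=-\varepsilon'b(u)$, until $u=u_1$ at a time $t_1$.
3. If $u_1>0$, then $\gamma_-+u$ decays exponentially, at the rate that makes $\dot u$ continuous at $t_1$, until $u=0$.
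4. Afterwards, $u=0$.

The schedule does not use the value of $I(0)$. If $\gamma$ is known, Stage 2 is the power law $\gamma+u\propto t^{-\varepsilon'}$ while $u\ge r_-$.

Fix $(\beta,\gamma)\in\Theta$. In Stage 1, $I(t)\le\bar Ie^{-\varepsilon t}$. Let $t_*\in(t_0,\infty]$ be the first positive time at which $I=\bar I$. We will show that $t_*=\infty$. Up to time $t_*$, define

$$D=\ln(\bar I/I)\ge0,\qquad c=-t\dot u,\qquad V=\beta^2SI,$$

$$z=\beta S-\gamma-u+\frac{D+2}{t},\qquad \zeta=\frac{\varepsilon'b(u)}{1-\varepsilon'}.$$

The first lemma bounds the height of the waves.

**Lemma 1.** *Let $t_0\le t\le t_*$, with $t\le t_1$ if $u_1>0$. Then $z\le\zeta$ and $V\le\zeta^2/2$.*

**Proof.** Since $\dot D=-(\beta S-\gamma-u)$, we have

$$(tz)'=c-tV,\qquad t\dot V\le(tz-2)V.$$

In Stage 1, $c=0$, so $t_0z(t_0)\le D(0)+2\le2+\ln K$. Also $V(t_0)\le K^2\bar Ie^{-\varepsilon t_0}$ and $\zeta\ge\varepsilon/(2K)$. The choice of $t_0$ therefore gives $z\le\zeta/2$ and $V\le\zeta^2/4$ at $t_0$.

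In Stage 2, $c=(1-\varepsilon')\zeta$ and $0\le b'\le1$, so $t\dot\zeta\ge-\varepsilon'\zeta=c-\zeta$. The inequality $t\dot\zeta\ge c-\zeta$ also holds in Stage 4, where $c=\dot\zeta=0$. Hence $t(z-\zeta)'\le-(z-\zeta)$, and $z\le\zeta$ persists.

For $H=z_+^2/2+V-\zeta^2/2$, we obtain

$$t\dot H\le z_+(c-z-tV)+(tz-2)V-\zeta(c-\zeta)\le c(z_+-\zeta)-2H\le-2H.$$

Since $H(t_0)<0$, $H$ remains negative. $\square$

Lemma 1 is sharp only while $S$ is close to one. For later times, we show that the waves have been damped.

**Lemma 2.** *The constant $M$ can be chosen, depending only on $K$, so that $t_*<\infty$ implies $u(t_*)\ge r-M\varepsilon$.*

The proof uses an energy identity, which we record first. Put

$$\rho=\frac{\gamma+u}{\beta},\qquad W=\ln\frac S\rho,\qquad k=\frac{-\dot u}{\beta(\gamma+u)},$$

$$\phi=\rho(e^W-1-W)\ge0,\qquad E=I+\phi+kD.$$

**Lemma 3.** *The function $E$ is nonincreasing on $(t_0,t_*]$. In Stage 2, moreover,*

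$$\dot E\le\dot kD,\qquad -\dot k\ge\frac{k}{2t},\qquad \frac{\varepsilon}{Ct}\le k\le\frac{C\varepsilon}{t}, \tag{13}$$

*with $C$ independent of $M$.*

**Proof.** From (1),

$$\dot W=\beta(k-I),\qquad \dot D=-\beta\rho(e^W-1),\qquad (I+\phi)'=\beta k\rho W. \tag{14}$$

Therefore $\dot E=\dot kD-\beta k\phi$.

In Stage 2, $k=c/(\beta t(\gamma+u))$, where $c$ is nonincreasing and $\varepsilon/(2K)\le c\le2K\varepsilon$. Thus $d\ln k/d\ln t\le-1+c/(\gamma+u)\le-1/2$, which proves (13).

In Stage 3, $k$ is a constant multiple of $(\gamma_-+u)/(\gamma+u)$, which is nonincreasing in time. The only jump of $k$ after $t_0$ is its drop to zero at the start of Stage 4. Since $D\ge0$, the claim follows. $\square$

**Proof of Lemma 2.** The constants $C$ in this proof do not depend on $M$. Suppose that $t_*<\infty$ and $u(t_*)<r-M\varepsilon$. Then $r-M\varepsilon\ge u_1$. Hence there are times $t_a<t_b<t_*$ in Stage 2 with $u(t_a)=r$ and $u(t_b)=r-M\varepsilon$. They satisfy $\ln(t_b/t_a)\ge M/(2K)$. By Lemma 3,

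$$E(t)\ge E(t_*)\ge\bar I\qquad(t_a\le t\le t_b). \tag{15}$$

We first bound $E(t_a)$. For $t_0\le t\le t_a$, the quantity $U(t)-rt$ is at least $\varepsilon t_0$. It also equals $t(u(t)-r)+\int_0^tc\,ds$, which is at least $\varepsilon(t-t_0)/(2K)$. Hence $U(t)-rt\ge\varepsilon t/(4K)$ on $[0,t_a]$. By (4),

$$-\ln S(t_a)=\beta\int_0^{t_a}I\,dt\le C\varepsilon.$$

At $t_a$ we have $\rho=1$, so $|W|\le C\varepsilon$ and $\phi\le C\varepsilon^2$. At the same time $\beta S-\gamma-u\ge-C\varepsilon$, so $z\le\zeta$ gives $D/t_a\le C\varepsilon$. By (13), $E(t_a)\le C\varepsilon^2$.

On $[t_a,t_b]$, monotonicity of $E$ now gives $\phi\le C\varepsilon^2$. Since $\rho\ge K^{-2}$, it follows that $|W|\le C\varepsilon$. Also $k\le C\varepsilon/t_0\le C\varepsilon^2$. The function $G=W(D+1)$ therefore satisfies

$$|G|/t\le Ck(D+1)\le C\varepsilon^2. \tag{16}$$

By (14) and the inequality $W(e^W-1)\ge e^W-1-W$,

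$$\dot G/\beta\le k(D+1)-I-\phi\le2k(D+1)-E.$$

Divide by $t$, integrate by parts, and use (16). This gives

$$\int_{t_a}^{t_b}\frac Et\,dt\le C\varepsilon^2+C\int_{t_a}^{t_b}\frac{k(D+1)}{t}\,dt.$$

By (13), $k(D+1)/t\le-2(\dot E+\dot k)$. The last integral is therefore at most $2E(t_a)+2k(t_a)\le C\varepsilon^2$. Together with (15), we obtain $M\bar I/(2K)\le C\varepsilon^2$. Since $\bar I=\varepsilon^2/2$, this is false once $M>4KC$. $\square$

**Theorem 2.** *The tapering strategy is feasible for every $(\beta,\gamma)\in\Theta$.*

**Proof.** Suppose that $t_*<\infty$. By Lemma 2, $u(t_*)\ge r-M\varepsilon$. If $u_1>0$, this forces $t_*\le t_1$. So Lemma 1 applies at $t_*$ in all cases.

Since $\dot I(t_*)\ge0$, we have $\beta S\ge\gamma+u$ at $t_*$. This has two consequences. First, $u\le r$, so $b(u)\le b(r)\le\beta$. Second, $S\ge1-(r-u)/\beta\ge1-KM\varepsilon$. Lemma 1 then gives

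$$I(t_*)\le\frac{\varepsilon'^2}{2(1-\varepsilon')^2(1-KM\varepsilon)}<\frac{\varepsilon^2}{2}=\bar I,$$

where we used $\varepsilon'<\varepsilon(1-\varepsilon)(1-KM\varepsilon)$. This contradicts the definition of $t_*$. $\square$

Throughout Stage 2, both $u(t)$ and $U(t)/t$ equal $\mu(t)+O(\varepsilon)$. Theorems 1 and 2 therefore answer Problem 1 up to $O(\varepsilon)$.

### 3.3 Additional Control Cost

**Theorem 3.** *With $\varepsilon=\sqrt{2\bar I}$, and with $r_0$ and $\Lambda$ as in (2),*

$$C^{-1}\Big(1+\frac{r_0}{\varepsilon}\Big)e^{\Lambda/\varepsilon}\ \le\ J_0\ \le\ C\Big(1+\frac{r_0}{\varepsilon}\Big)^2e^{\Lambda/\varepsilon}.$$

*In particular, $\ln J_0=\Lambda/\sqrt{2\bar I}+O(\ln(1/\bar I))$. If $r_-\le0$, then $J_0$ equals $e^{\Lambda/\sqrt{2\bar I}}$ up to a constant factor.*

**Proof.** For the lower bound, suppose first that $r_+-r_0\ge(C_1+1)\varepsilon$. Choose $T\ge1/\varepsilon$ with $\mu(T)=r_0+(C_1+1)\varepsilon$. By (7), $T\ge e^{\Lambda/\varepsilon}/(C\varepsilon)$. Theorem 1 gives $J(u)\ge(r_0+\varepsilon)T$, as required.

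Otherwise, $\Lambda\le C\varepsilon$. Applying (4) and (5) to $\theta_{r_+}$ gives $U(1/\varepsilon)\ge r_+/\varepsilon-C\ge1/(C\varepsilon)$, which suffices.

For the upper bound, we use the tapering strategy. Since $1/\varepsilon'\le1/\varepsilon+C$,

$$t_1=t_0\exp\Big(\frac1{\varepsilon'}\int_{u_1}^{r_++\varepsilon}\frac{dr}{b(r)}\Big)\le\frac{C}{\varepsilon}e^{\Lambda/\varepsilon}.$$

The first two stages cost $t_1u_1+\int_0^{t_1}c\,dt\le t_1(r_0+2K\varepsilon)$. The decay rate in Stage 3 is at least $\varepsilon/(Ct_1)$. That stage therefore lasts at most $Cr_0t_1/\varepsilon$ and costs at most $Cr_0^2t_1/\varepsilon$. Adding these bounds completes the proof. $\square$

For example, if $\gamma<\beta_-$ is known and $\beta\in[\beta_-,\beta_+]$, then $J_0$ equals $(\beta_+/\beta_-)^{1/\sqrt{2\bar I}}$ up to a polynomial factor.

**Corollary 1.** *Let $r_-\ge1/K$. Then $J_0/J^*$ is bounded, uniformly over $\Theta$, if $r_+-r_-=O(\sqrt{\bar I})$. It grows faster than every power of $1/\bar I$ if $(r_+-r_-)/(\sqrt{\bar I}\ln(1/\bar I))\to\infty$.*

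**Proof.** By Theorem 3 and (6), $C^{-1}\varepsilon e^{\Lambda/\varepsilon}\le J_0/J^*\le Ce^{\Lambda/\varepsilon}$. The ratio of $\Lambda$ to $r_+-r_-$ lies in $[1/K,K]$. $\square$

Theorem 3 and Corollary 1 answer Problem 2, up to the polynomial and logarithmic factors shown.

We now compare with the robust strategy of [7, Definition 1], using the isolation rate that appears in the proofs there. It takes bounds $\hat\beta\ge\beta$ and $0<\hat\gamma\le\gamma$. From the time at which $I=\bar I$, it applies $u=\hat\beta S-\hat\gamma$ until this rate reaches zero.

**Proposition 1.** *Suppose that this strategy has exact state measurements and that $\bar u\ge\hat\beta-\hat\gamma$. Let $S_b>\gamma/\beta$ be the value of $S$ when isolation starts. If*

$$\delta:=(\hat\beta-\beta)\frac\gamma\beta+(\gamma-\hat\gamma)>\frac{\beta\bar I}{\ln(\beta S_b/\gamma)},$$

*then isolation never ends and the cost is infinite.*

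**Proof.** While $S\ge\gamma/\beta$, we have $u\ge\delta$ and $\dot I\le-\delta I$. Hence $S\ge S_be^{-\beta\bar I/\delta}>\gamma/\beta$. So $S$ never reaches $\gamma/\beta$, and $u\ge\delta$ forever. $\square$

**Remark 1.** Proposition 1 is consistent with the feasibility theorem of [7]. It shows that the final switching time in the cost formulas there can be infinite once the parameter error exceeds a multiple of $\bar I$. Overestimation extinguishes the infection before herd immunity is reached. The taper avoids this by allowing small waves, and it remains within a constant factor of optimal for errors of order $\sqrt{\bar I}$.

## 4 Control With Finitely Many Measurements

Fix $\nu\in(0,1/2)$. A measurement at time $t$ returns any number within $\nu\bar I$ of $I(t)$. A *policy* with at most $N$ measurements is deterministic. At time zero and after each reading, it chooses the next measurement time, if any, and the control to apply until then. Let $J_N$ be the infimum of the worst-case cost over the policies that are feasible for every point of $\Theta$ and all admissible readings.

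For $p\in(0,1)$, define

$$\psi(p)=\max_{\tau>0}\big(e^{-(1-p)\tau}-e^{-\tau}\big)=p(1-p)^{(1-p)/p}.$$

Since $(\ln\psi)'=-p^{-2}\ln(1-p)>0$, $\psi$ is an increasing diffeomorphism of $(0,1)$. Let $q=\psi^{-1}(2\nu)$.

**Theorem 4.** *Suppose, in addition to Assumption 1, that $I(0)=\bar I$, $r_-\ge1/K$ and $r_+-r_-\ge1/K$. Then, for all $N\ge0$,*

$$C^{-1}\exp\Big(\frac{q^N}{C\varepsilon}\Big)\ \le\ J_N\ \le\ \frac{C}{\varepsilon^2}\exp\Big(\frac{Cq^N}{\varepsilon}\Big).$$

**Proof.** Both parts use a sequence of widths

$$w_0=r_+-r_-,\qquad w_{j+1}=w_j\big(q\pm C_3\varepsilon^2/w_j^2\big),$$

continued as long as $w_j\ge A\varepsilon$. The upper bound uses the plus sign and the lower bound uses the minus sign. We first choose $C_3$ large, and then $A$. For large $A$, the ratios $w_{j+1}/w_j$ lie in $[q/2,(1+q)/2]$. The corrections $\varepsilon^2/w_j^2$ are then dominated by a geometric series with bounded sum. Consequently, every width that is defined satisfies

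$$C^{-1}q^j\le w_j\le Cq^j. \tag{17}$$

*Upper bound.* Let $\tau$ attain the maximum defining $\psi(q)$. The policy maintains nested intervals $[\bar r_j-w_j,\bar r_j]$ that contain $r$, starting with $\bar r_0=r_+$ and time $s_0=0$. It measures at $s_{j+1}=\tau/w_j$. On $(s_j,s_{j+1})$, it applies the constant control that gives $U(s_{j+1})=\bar r_js_{j+1}$.

For $j=0$, this control is $r_+$. For $j\ge1$, with $p=w_j/w_{j-1}$, it is

$$\bar r_j-\frac{p}{1-p}(\bar r_{j-1}-\bar r_j)\in[\bar r_j-w_j,\bar r_j],$$

because $0\le\bar r_{j-1}-\bar r_j\le(1-p)w_{j-1}$. The control is therefore admissible. The inequality $U(t)\ge\bar r_jt$ holds at both ends of the time interval, and hence throughout it. By (4), $I\le\bar I$.

By (4) and (5), the reading at $s_{j+1}$ determines $e^{-(\bar r_j-r)s_{j+1}}$ within $\nu+C\varepsilon^2/w_j^2$. On any subinterval of length $pw_j$, this function of $r$ varies by at least $e^{-\tau}(e^{p\tau}-1)$. That expression equals $2\nu$ at $p=q$, and its derivative in $p$ is at least $\tau e^{-\tau}$. For large $C_3$, the reading therefore confines $r$ to a subinterval of length $w_{j+1}$.

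Stop at the first index $n$ with $n=N$ or $w_n<A\varepsilon$. Then $w_n\le C(q^N+\varepsilon)$, $s_n\le C/\varepsilon$, and $I(s_n)\ge\bar I/C$. Next, apply $u=r_++1/K$ for one unit of time. The cost so far is at most $C/\varepsilon$, and the state now satisfies

$$S_1\in[1-C\varepsilon,1],\qquad I_1\in[\bar I/C,\,e^{-1/K}\bar I].$$

From this time on, $(S/S_1,I/S_1)$ solves (1) with rates $(\beta S_1,\gamma)$. Its initial infection level lies in $[\bar I/C,\bar I]$. Its transmission rate lies in $[\beta_--C\varepsilon,\beta_+]$, and its growth rate lies in $[\bar r_n-w_n-C\varepsilon,\bar r_n]$. These ranges define a known set of the form $\Theta$, satisfying Assumption 1 with a larger $K$. The tapering strategy for this set keeps $I\le I/S_1\le\bar I$. By the proof of Theorem 3, it costs at most $C\varepsilon^{-2}e^{Cw_n/\varepsilon}$.

*Lower bound.* Fix a feasible policy. We choose the first $j$ readings to be compatible with every $\theta_r$ for $r\in[r_-,r_-+w_j]$. Suppose that this has been done, and that $w=w_j\ge A\varepsilon$. Let $s$ be the next measurement time, with $s=\infty$ if there is none. Up to time $s$, all these epidemics receive the same control, and it is feasible for all of them.

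Put $T_w=\varepsilon^{-1}\exp\big((1-q)w/(4K\varepsilon)\big)$. For large $A$,

$$U(t)\ge\Big(r_-+\frac{1+q}{2}w\Big)t\qquad\text{for }t\le\min\{s,T_w\}. \tag{18}$$

For $t\le1/\varepsilon$, this follows from (4) and (5) with $r=r_-+w$. For $t\ge1/\varepsilon$, it follows from Theorem 1 applied to $[r_-,r_-+w]$, since then $\mu(t)\ge r_-+w-K\varepsilon\ln(\varepsilon t)$.

Let $\tau_1=2\ln(1/(2\nu))/(1-q)$. There are three cases.

1. Suppose that $s\ge T_w$. By (18), the cost is at least $r_-T_w$. Since $w\ge q^N/C$ by (17), the lower bound follows.

2. Suppose that $s<T_w$ and $ws\ge\tau_1$. For $r\le r_-+qw$, (4) and (18) give $I(s)\le\bar Ie^{-(1-q)ws/2}\le2\nu\bar I$. The reading $\nu\bar I$ is compatible with all these values of $r$.

3. Suppose that $s<T_w$ and $ws<\tau_1$. By (5), $x(s)\le\eta:=K^2\tau_1^2\varepsilon^2/(4w^2)$. Let $f(r)=e^{rs-U(s)}$. Feasibility gives $f(r_-+w)\le e^\eta$, and (4) gives $f(r)-\eta e^\eta\le I(s)/\bar I\le f(r)$. As $r$ ranges over $[r_-,r_-+pw]$, the ratio $I(s)/\bar I$ therefore stays in an interval of length at most $e^\eta(\psi(p)+\eta)$. For $p=q-C_3\varepsilon^2/w^2$, with $C_3$ and $A$ large, this length is at most $2\nu$. We choose the reading at the midpoint of the range of $I(s)$.

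In the last two cases, the construction continues with $w_{j+1}$. At $j=N$ we have $s=\infty$, so the first case applies.

It remains to consider the possibility that $w_j<A\varepsilon$ for some $j\le N$. Then $q^N\le C\varepsilon$ by (17), and the claimed bound follows from $J_N\ge J^*\ge1/C$. $\square$

**Corollary 2.** *Under the assumptions of Theorem 4, $N=\lceil\ln(1/\varepsilon)/\ln(1/q)\rceil$ measurements give $J_N\le CJ^*$. Conversely, for each fixed $m$, the inequality $J_N\le\bar I^{-m}$ requires*

$$N\ge\frac{\ln(1/\varepsilon)-\ln\ln(1/\varepsilon)}{\ln(1/q)}-O(1).$$

**Proof.** In the first case, $q^N\le\varepsilon$, and we use (6). In the second, Theorem 4 forces $q^N=O(\varepsilon\ln(1/\varepsilon))$. $\square$

Corollary 2 answers Problem 3. In particular, no bounded number of these measurements removes the exponential dependence on $1/\sqrt{\bar I}$.

**Remark 2.** The restriction $\nu<1/2$ is necessary. If $\nu\ge1/2$, the constant reading $\bar I/2$ is compatible with every feasible trajectory, so $J_N=J_0$.

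## 5 Numerical Example

We evaluate the formulas for the rates used in an example of [7], namely $\beta=0.16$ and $\gamma=0.063$, with errors of $5\%$ and $S(0)\approx1$. By (3), $\Lambda\approx0.1415$.

| $\bar I$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|
| $\Lambda/\varepsilon$ | 1.00 | 3.16 | 10.0 |
| $e^{\Lambda/\varepsilon}$ | 2.7 | 24 | $2.2\times10^4$ |

The constants in our theorems are not explicit, so these values indicate only the scale of the penalty. The same relative uncertainty gives a small exponent at a threshold of $1\%$ and a large one at $0.01\%$.

Proposition 1 already applies at $\bar I=0.01$. With $\hat\beta=1.05\beta$ and $\hat\gamma=0.95\gamma$, we have $\delta=0.0063$, while the critical value is below $0.002$.

For measurements with error $\bar I/8$, we have $q=1/2$, so each reading halves the exponent in Theorem 4. For error $\bar I/20$, we have $q\approx0.24$.

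## 6 Conclusion

For a small threshold and a comparable initial infection level, an uncertain SIR epidemic can be kept below the threshold at finite cost with no measurements. The least cost is exponential in $1/\sqrt{\bar I}$, with the explicit constant of Theorem 3. Under the assumptions of Theorem 4, each noisy measurement multiplies the exponent by $q$, and logarithmically many measurements recover the optimal order of cost.

Three limitations remain. When $r_->0$, the two bounds in Theorem 3 differ by a factor of order $1+r_-/\varepsilon$. Theorem 4 concerns measurements of $I$ only, whereas [7] also measures $S$, which may reduce the number required. Finally, the model is deterministic, and $I$ becomes extremely small between the waves of the taper. Extinction in a finite population and imported cases would require a separate analysis.

## References

[1] D. Acemoglu, A. Fallah, A. Giometto, D. Huttenlocher, A. Ozdaglar, F. Parise, and S. Pattathil. Optimal adaptive testing for epidemic control: Combining molecular and serology tests. *Automatica*, 160:111391, 2024.

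[2] L. Miclo, D. Spiro, and J. Weibull. Optimal epidemic suppression under an ICU constraint. arXiv:2005.01327, 2020.

[3] D. H. Morris, F. W. Rossine, J. B. Plotkin, and S. A. Levin. Optimal, near-optimal, and robust epidemic control. *Communications Physics*, 4, 2021.

[4] J. Köhler, L. Schwenkel, A. Koch, J. Berberich, P. Pauli, and F. Allgöwer. Robust and optimal predictive control of the COVID-19 outbreak. *Annual Reviews in Control*, 51, 2021.

[5] T. Berger. Feedback control of the COVID-19 pandemic with guaranteed non-exceeding ICU capacity. *Systems & Control Letters*, 160, 2022.

[6] S. Samadi, B. A. Butler, and P. E. Paré. Robust safety-critical control of networked SIR dynamics. arXiv:2602.02452, 2026.

[7] B. She, L. Xin, S. Sundaram, and P. E. Paré. Control of SIR epidemics: Sacrificing optimality for feasibility. arXiv:2408.03447, 2024.

[8] B. She, S. Sundaram, and P. E. Paré. Optimal mitigation of SIR epidemics under model uncertainty. In *Proc. 61st IEEE Conference on Decision and Control*, pages 4333–4338, 2022.

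[9] J. L. Gevertz, J. M. Greene, C. H. Sanchez-Tapia, and E. D. Sontag. A novel COVID-19 epidemiological model with explicit susceptible and asymptomatic isolation compartments reveals unexpected consequences of timing social distancing. *Journal of Theoretical Biology*, 510, 2021.

[10] H. Jardón-Kojakhmetov, C. Kuehn, A. Pugliese, and M. Sensi. A geometric analysis of the SIR, SIRS and SIRWS epidemiological models. *Nonlinear Analysis: Real World Applications*, 58, 2021.

[11] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[12] R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45(7):1279–1289, 2000.
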